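# Limits of budget calibration for worst-case Expected Shortfall under symmetry, unimodality, and Wasserstein constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case Expected Shortfall (ES) over a Wasserstein ball around the empirical distribution serves as an upper confidence bound, and moment and shape constraints are imposed to tighten it. We determine when such a bound can have both 95% asymptotic coverage and root-$n$ accuracy. The data are independent draws from any symmetric unimodal distribution with known mean and variance, except the one that maximizes ES. Under symmetry, with or without unimodality, we obtain three necessary and sufficient conditions. A budget can be shared with a root-$n$ accurate bound that has no shape constraint exactly when an integral of the reciprocal hazard rate converges; this fails for normal tails. A budget that ignores the signs of the data can succeed exactly when a second integral converges; this fails for Laplace tails. An arbitrary data-dependent budget can succeed exactly when the fourth moment is finite. We also show that the bootstrap calibration of Liu, Zhang and Zuo (2026) has limiting coverage zero, under both shape restrictions, in all three of their correctly specified models. For these models we find the exact rates that replace $n^{-1/2}$.

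## 1 Introduction

A robust risk assessment reports the largest risk among the distributions compatible with the available information. When this information includes a sample, it is common to use a Wasserstein ball around the empirical distribution. The squared radius, called the budget, must be large enough for the reported value to cover the true risk. It should also be small enough for that value to be informative.

Bernard, Pesenti and Vanduffel (2024) derived worst-case distortion risk measures over a Wasserstein ball with prescribed mean and variance. Liu, Vanduffel, Xia and Yao (2026) treated distortion riskmetrics and added unimodality. Our starting point is Liu, Zhang and Zuo (2026), henceforth LZZ, who added symmetry and identified the smallest feasible budget. Their simulations calibrate one budget by bootstrap validation and use it with and without the shape constraints. For normal, Laplace and Student-$t_5$ samples of size up to 2000, the constraints lower the ES bound while coverage stays high. LZZ caution that their validation target does not guarantee coverage. Their bounds are sharp at a given budget, so any improvement must come from the choice of budget. We ask what the best choice can achieve.

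Without shape constraints, budgets of order $1/n$ often suffice even when the ball misses the true distribution (Blanchet, Kang and Murthy, 2019; Gao, 2023). For example, worst-case ES at level $\alpha$ over a plain ball with budget $\epsilon$ exceeds the empirical ES by $\sqrt{\epsilon/(1-\alpha)}$ (Liu, Mao, Wang and Wei, 2022). A budget $M/n$ with large $M$ then gives coverage and root-$n$ accuracy whenever the variance is finite. We show that adding correct information can destroy this property.

The closest probabilistic results concern the distance from the empirical distribution to the true one. Bobkov and Ledoux (2019) characterized when its expected square is $O(1/n)$, and Berthet and Fort (2020) found the exact normal asymptotics. Under smoothness assumptions, del Barrio, Giné and Utzet (2005) obtained limit laws governed by trace and Hilbert–Schmidt conditions. Our two tail integrals are versions of these conditions. Matsuda and Wong (2026) studied the consistency and structure of Wasserstein projections onto shape classes. Here we need the size and the fluctuations of the distance to an entire shape class, including its fluctuations given the absolute values of the data. Our contributions are as follows.

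First, for symmetric unimodal sampling distributions other than the ES maximizer, we characterize when coverage and root-$n$ accuracy are compatible (Theorem 4.1). We do so for budgets shared with the class that has no shape constraint, for budgets that ignore the signs of the data, and for arbitrary budgets. No smoothness is assumed. The impossibility statements hold even for rules that know the sampling distribution.

Second, under a finite fourth moment, we characterize when the coverage of the shape-constrained LZZ procedure tends to zero (Theorem 4.2). This happens for the normal, Laplace and Student-$t_5$ distributions: with probability tending to one, the uncertainty set is empty. For ES levels above $1/2$, and again with a finite fourth moment, we give an explicit budget with asymptotically exact coverage under symmetry.

Third, we determine the best rates for these three models, shown in Table 1.

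**Table 1.** Order of the amount by which the bound exceeds the true ES, for budgets giving 95% asymptotic coverage under symmetry, with or without unimodality. The "shared" column measures the bound without shape constraints at the same budget. The other two measure the shape-constrained bound. Every entry is attained, and those larger than $n^{-1/2}$ cannot be improved.

| Distribution | Shared budget | Budget ignoring signs | Arbitrary budget |
|---|---|---|---|
| Normal | $n^{-1/2}(\log\log n)^{1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Laplace | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}(\log n)^{1/4}$ | $n^{-1/2}$ |
| Student-$t_\nu$, $\nu>4$ | $n^{-1/2+1/\nu}$ | $n^{-1/2+1/\nu}$ | $n^{-1/2}$ |

Section 2 sets up the problem. Section 3 studies the random feasibility threshold, and Section 4 states the main theorems. Section 5 treats examples and Section 6 concludes. The proofs are in Appendices A and B.

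## 2 Problem formulation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and set
$$
\bar u=u\wedge(1-u),\qquad f^{\mathrm a}(u)=\frac{f(u)-f(1-u)}2,\qquad f^{\mathrm s}=f-f^{\mathrm a}.
$$
The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences.

### 2.1 Worst-case ES with an empirical reference

Fix $\alpha\in(0,1)$ and let $w=\mathbf 1_{(\alpha,1)}/(1-\alpha)$, so that $\mathrm{ES}_\alpha(G)=\langle w,G^{-1}\rangle$. The 2-Wasserstein distance is the $L^2$ distance between quantile functions. Let $X_1,\dots,X_n$ be independent with distribution $F$ and empirical distribution $F_n$. Put
$$
q=F^{-1},\qquad q_n=F_n^{-1},\qquad e_n=q_n-q,\qquad \theta=\mathrm{ES}_\alpha(F).
$$

Let $\mathcal C_{\mathrm{gen}}\supset\mathcal C_s\supset\mathcal C_{us}$ be the sets of centered square-integrable quantiles of general, symmetric, and symmetric unimodal distributions. An atom at the mode is allowed. Thus $\mathcal C_{us}$ consists of the continuous, nondecreasing, antisymmetric functions in $L^2(0,1)$ that are concave on $(0,1/2]$. All three sets are closed convex cones; for the last, see LZZ, Lemma 4.1.

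As in Section 5.2 of LZZ, the mean and variance are known and normalized to 0 and 1. For $j\in\{\mathrm{gen},s,us\}$, the worst-case ES at budget $\epsilon$ is
$$
B_{j,n}(\epsilon)=\sup\{\langle w,y\rangle:\ y\in\mathcal C_j,\ \|y\|=1,\ \|y-q_n\|^2\le\epsilon\}.
$$
If this set is empty, we call class $j$ infeasible and set $B_{j,n}(\epsilon)=-\infty$.

By Propositions 4.2 and 4.3 of LZZ, the functional $\langle w,\cdot\rangle$ has a unique maximizer $v$ among the unit vectors of $\mathcal C_{us}$, and $v$ is bounded. The following assumption holds throughout.

**Assumption 2.1.** *The distribution $F$ is symmetric and unimodal, with mean 0 and variance 1, and $q\ne v$.*

Both shape restrictions are therefore correctly specified, and $0<\theta<\bar\theta:=\langle w,v\rangle$.

### 2.2 Budget rules and tail integrals

**Definition 2.1 (Budget rules).** A *rule* is a sequence of budgets $\epsilon_n\ge0$, each a measurable function of the sample and of randomness independent of it. A rule may depend on $F$. It is *valid for class $j$* if
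$$
\liminf_{n\to\infty}\mathbb P\big(B_{j,n}(\epsilon_n)\ge\theta\big)\ge0.95 .
$$
Its *overshoot* in class $j$ is $\Delta_{j,n}=(B_{j,n}(\epsilon_n)-\theta)_+$. A rule or statistic is *sign-blind* if it uses the sample only through $|X_1|,\dots,|X_n|$.

Deterministic budgets are sign-blind. So are budgets calibrated on an independent sample, and budgets obtained by resampling from the points $\pm X_i$.

Let $q'$ be the right derivative of $q$ on $(0,1/2)$, extended by $q'(1/2)=q'(1/2-)$ and $q'(1-u)=q'(u)$. Define
$$
a(u)=u\,q'(u),\qquad 0<u\le 1/2 .
$$
When $F$ has a density, $a(u)$ is the reciprocal hazard rate at $q(1-u)$. Since $q'$ is nonincreasing on $(0,1/2]$,
$$
a(s)\ge a(t)/2\quad\text{for }t/2\le s\le t,\qquad a(t)\le2|q(t/2)|. \tag{1}
$$
Set
$$
J(\delta)=\int_\delta^{1/2}a(u)^2\frac{du}u,\qquad K(\delta)=\int_\delta^{1/2}a(u)^4\frac{du}u,\qquad r_n=\int_0^{1/2}\frac{a(u)^2}{1+nu}\,du,
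$$
and write $J=J(0)$ and $K=K(0)$. If $J$ or $K$ is finite, then $a$ is bounded by (1), and $|q(u)|\le C\log(1/\bar u)$. Together with the second part of (1), this gives
$$
J<\infty\ \Longrightarrow\ K<\infty\ \Longrightarrow\ \mathbb EX_1^4<\infty\ \Longrightarrow\ \int_0^{1/2}a^4\,du<\infty. \tag{2}
$$

The next condition is needed only for the rates in Table 1.

**Definition 2.2 (Regular tails).** We call $F$ *regular of index $\gamma\in[0,1/4)$* if $q'(u)\asymp\bar u^{-1-\gamma}$ and $q'$ is locally Lipschitz with $|q''(u)|\le C\bar u^{-2-\gamma}$ almost everywhere.

## 3 Feasibility thresholds under sampling

### 3.1 Projection and budget slack

Let $P_j$ be the projection onto $\mathcal C_j$, and define
$$
D_{j,n}=\|q_n-P_jq_n\|^2,\qquad b_{j,n}=\|P_jq_n\|,\qquad \tau_{j,n}=D_{j,n}+(b_{j,n}-1)^2 .
$$
Since $\|e_n\|\to0$ almost surely, $b_{j,n}\to1$, and we may disregard the event $b_{j,n}=0$. Put
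$$
R=q_n-P_jq_n,\qquad y_0=P_jq_n/b_{j,n},\qquad \theta_{j,n}=\langle w,y_0\rangle .
$$
Then $\langle R,y_0\rangle=0$ and $\langle R,y\rangle\le0$ on $\mathcal C_j$. For every unit vector $y\in\mathcal C_j$,
$$
\|q_n-y\|^2=\tau_{j,n}+b_{j,n}\|y-y_0\|^2-2\langle R,y\rangle. \tag{3}
$$
Hence class $j$ is feasible exactly when $\epsilon\ge\tau_{j,n}$, and in that case $B_{j,n}(\epsilon)\ge\theta_{j,n}$. The thresholds $\tau_{s,n}$ and $\tau_{us,n}$ are those of LZZ, Lemmas 3.1 and 4.2, with reference $F_n$.

The norm $\|e_n\|$ can be dominated by the tails. We need to know that projection does not carry this large error into the center. Call a positive function $\omega$ on $(0,1)$ a *$\beta$-weight* if $\omega(u)=\omega(1-u)$ and
$$
\omega(s)/\omega(t)\le(s/t\vee t/s)^\beta\qquad\text{for } s,t\in(0,1/2].
$$
Write $\|h\|_\omega^2=\int_0^1\omega h^2$ and $N(h)=\sup_{s<t}|\int_s^th|$.

**Lemma 3.1 (Stability of the projections).** *Let $f\in L^2(0,1)$ be nondecreasing.*

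*(i) For $j\in\{s,us\}$ and every $3/4$-weight $\omega$, we have $\|P_jf-q\|_\omega\le C\|f-q\|_\omega$ with an absolute constant $C$.*

*(ii) For all three classes, $N(P_jf-q)\le20N(f-q)$.*

Part (ii) is a variant of the Marshall lemma of Dümbgen, Rufibach and Wellner (2007), adapted to the boundary condition at $1/2$. The next result shows that the overshoot behaves like the square root of the slack $\epsilon-\tau_{j,n}$.

**Proposition 3.1 (Slack and overshoot).** *Suppose $\mathbb EX_1^4<\infty$, and let $j\in\{\mathrm{gen},s,us\}$. Then $\tau_{j,n}=D_{j,n}+O_P(1/n)$, and in particular $\tau_{\mathrm{gen},n}=O_P(1/n)$. Moreover, there are $Y_n=O_P(n^{-1/2})$ such that, with probability tending to one,*
$$
c(\sqrt\eta\wedge1)-Y_n\le B_{j,n}(\tau_{j,n}+\eta)-\theta\le C\sqrt\eta+Y_n\qquad\text{for all }\eta\ge0. \tag{4}
$$

### 3.2 Size and fluctuations of the threshold

By (4), a feasible and root-$n$ accurate budget must lie within $O_P(1/n)$ of the threshold. We therefore need to know how large the threshold is and how well it can be predicted.

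**Proposition 3.2 (Size).** *We have $D_{s,n}\le D_{us,n}\le\|e_n\|^2=O_P(r_n)$. Suppose that $J=\infty$, $\delta_n\to0$ and $n\delta_n\to\infty$. Then*
$$
\mathbb P(nD_{s,n}\le M_n)\to0\qquad\text{whenever }M_n=o(J(\delta_n)).
$$

**Proposition 3.3 (Fluctuations).** *Suppose $\mathbb EX_1^4<\infty$, and let $j\in\{s,us\}$.*

*(i) If $K<\infty$, then $\mathrm{Var}(nD_{j,n})=O(1)$. If $a$ is bounded, then $\mathrm{Var}(nD_{j,n})=O(\log n)$.*

*(ii) If $K=\infty$, then every sequence of sign-blind statistics $T_n$ satisfies*
$$
\mathbb P(|nD_{j,n}-T_n|\le M_n)\to0 \tag{5}
$$
*for bounded $M_n$. If $F$ is regular of index $\gamma$, then (5) also holds for $M_n=o(\sqrt{\log n})$ when $\gamma=0$, and for $M_n=o(n^{2\gamma})$ when $\gamma>0$.*

## 4 Limits of budget calibration

### 4.1 Three necessary and sufficient conditions

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, and let $j\in\{s,us\}$.*

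*(i) A rule that is valid for class $j$ and has $\Delta_{\mathrm{gen},n}=O_P(n^{-1/2})$ exists if and only if $J<\infty$.*

*(ii) A sign-blind rule that is valid for class $j$ and has $\Delta_{j,n}=O_P(n^{-1/2})$ exists if and only if $K<\infty$.*

*(iii) A rule that is valid for class $j$ and has $\Delta_{j,n}=O_P(n^{-1/2})$ exists if and only if $\mathbb EX_1^4<\infty$.*

*When the rules in (i) and (ii) exist, they can be taken deterministic. If $\mathbb EX_1^4<\infty$ and the integral in (i) or (ii) diverges, then every rule of the corresponding kind and accuracy leaves class $j$ infeasible with probability tending to one.*

The three obstructions have different causes. In (i), the asymmetry of the sample costs more than the whole budget. In (ii), this cost fluctuates too much to be predicted without looking at the signs. In (iii), the sample variance is too often far below 1, and restoring the known variance inflates the bound at every feasible budget. The proof allows any coverage level in $(12/13,1)$.

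### 4.2 Bootstrap calibration

The LZZ rule builds on the validation method of Mohajerin Esfahani and Kuhn (2018). Draw $S$ bootstrap resamples of size $n$. For the $k$th resample, let $\epsilon_k^{\mathrm{req}}$ be the infimum of the budgets at which the general-class bound, with that resample as reference, reaches the empirical ES of the omitted observations. The selected budget $\widehat\epsilon_n$ is the $\lceil0.95S\rceil$th smallest of these values. An infinite value counts as noncoverage. LZZ take $S=500$, and we allow any sequence $S=S_n\ge1$.

**Theorem 4.2.** *Suppose that Assumption 2.1 holds and $\mathbb EX_1^4<\infty$. Then $\widehat\epsilon_n=O_P(1/n)$, and for $j\in\{s,us\}$,*
$$
\mathbb P\big(B_{j,n}(\widehat\epsilon_n)\ge\theta\big)\to0\quad\Longleftrightarrow\quad J=\infty .
$$
*If $J=\infty$, class $j$ is infeasible with probability tending to one.*

The finite-dimensional family that LZZ use for computation is contained in $\mathcal C_{us}$, so the infeasibility applies to it as well.

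### 4.3 Calibrating the slack

A remedy is to compute the threshold from the data and calibrate only the slack. This parallels the subtraction of the minimal discrepancy in overidentified empirical likelihood (Qin and Lawless, 1994). Define
$$
\psi(x;t,\vartheta)=\frac{(|x|-t)_+}{2(1-\alpha)}-\frac{\vartheta x^2}2 .
$$
Let $\widehat\varsigma_n^{\,2}$ be the sample variance of the values $\psi(X_i;q_n(\alpha),\theta_{s,n})$, and let $z$ be the standard normal 95% quantile.

**Proposition 4.1.** *Suppose $\alpha>1/2$ and $\mathbb EX_1^4<\infty$. The rule*
$$
\epsilon_n=\tau_{s,n}+\frac{z^2\,\widehat\varsigma_n^{\,2}}{n\big[\frac1{2(1-\alpha)}-\theta_{s,n}^2\big]} \tag{6}
$$
*satisfies $\mathbb P(B_{s,n}(\epsilon_n)\ge\theta)\to0.95$ and $\Delta_{s,n}=O_P(n^{-1/2})$.*

This rule does not depend on $F$. Since $P_sq_n=q_n^{\mathrm a}$, it can be computed directly from the order statistics.

## 5 Examples

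For densities proportional to $\exp(-|x/c|^p)$, we have $a(u)\asymp(\log(1/u))^{1/p-1}$ as $u\downarrow0$. The three conditions of Theorem 4.1 become $p>2$, $p>4/3$ and $p>0$, so they are distinct. For Student-$t_\nu$ data with $2<\nu\le4$, no rule is both valid and root-$n$ accurate under either shape restriction.

**Corollary 5.1 (Exact rates).** *Let $F$ be a standardized normal, Laplace or Student-$t_\nu$ distribution with $\nu>4$, and let $j\in\{s,us\}$. Read the three rate columns of Table 1 as referring to the rules and overshoots in parts (i), (ii) and (iii) of Theorem 4.1. For each entry $\rho_n$, some rule of that kind is valid for class $j$ and has overshoot $O_P(\rho_n)$. If $\sqrt n\rho_n\to\infty$, every rule of that kind with overshoot $o_P(\rho_n)$ leaves class $j$ infeasible with probability tending to one.*

In particular, for Student-$t_5$ data the best rate for a valid deterministic budget is $n^{-3/10}$, whereas (6) attains $n^{-1/2}$ at levels $\alpha>1/2$.

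These results are compatible with the simulations of LZZ. Their median budgets for normal data give $n\widehat\epsilon_n\approx7.9$, $8.3$ and $8.4$ at $n=250$, $1000$ and $2000$. The competing quantity $nD_{s,n}$ grows only like $\log\log n$ for normal data and like $\log n$ for Laplace data, so the failure need not be visible at practical sample sizes. For Student-$t_5$ data it grows like $n^{2/5}$. In that model, the reported coverage under symmetry falls from 98.9% at $n=1000$ to 96.7% at $n=2000$. Our results are asymptotic and do not locate the sample size at which coverage drops below 95%.

## 6 Conclusion

With an empirical reference, part of the Wasserstein budget is spent on making the sample satisfy the constraints. Under Assumption 2.1, the integral $J$ decides whether this cost is $O_P(1/n)$. The integral $K$ decides whether a budget that ignores the signs can be both valid and root-$n$ accurate, and the fourth moment decides whether any budget can. When the fourth moment is finite, calibrating the slack above each class's own threshold avoids the loss of coverage that a shared budget can cause.

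## Appendix A. Proofs of the results in Section 3

### A.1 Proof of Lemma 3.1

We have $P_{\mathrm{gen}}f=f-\int f$ and $P_sf-q=(f-q)^{\mathrm a}$. Antisymmetrization increases neither $N$ nor $\|\cdot\|_\omega$, so only $j=us$ needs an argument.

Work on $(0,1/2]$ and put $x=-f^{\mathrm a}$ and $p=-P_{us}f$. Then $p$ is the projection of $x$ onto the cone of continuous, convex, nonincreasing functions vanishing at $1/2$. Put $e=x+q$ and $d=p+q$. We must bound $d$ in terms of $e$.

*Structure of the projection.* We use the characterization by double integrals, as in Groeneboom, Jongbloed and Wellner (2001). Write $p(u)=\int(t-u)_+\,\mu(dt)$, where $\mu$ is a nonnegative measure on $(0,1/2]$, and define
$$
H(t)=\int_0^t(t-u)(d-e)(u)\,du .
$$
Each function $(t-\cdot)_+$ lies in the cone, so $H\ge0$. Also $\int H\,d\mu=\int(p-x)p=0$, so $\mu$ is carried by $Z=\{H=0\}$. The absolutely continuous function $H'(t)=\int_0^t(d-e)$ vanishes on $Z\setminus\{1/2\}$. Hence $d=e$ almost everywhere on $Z$.

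Let $I=(t_0,t_1)$ be a component of $(0,1/2)\setminus Z$. On $I$, the function $p$ is affine, so $d$ is concave. Since $H(t_0)=H'(t_0)=0$,
$$
\int_{t_0}^t(t-u)d(u)\,du\ge\int_{t_0}^t(t-u)e(u)\,du,\qquad t_0<t\le t_1. \tag{7}
$$
If $t_1<1/2$, the mirror image of (7) holds at $t_1$.

If $H(t_1)=0$, then $H'(t_1)\le0$ and so $\int_Id\le\int_Ie$. Otherwise $t_1=1/2\notin Z$, so $p=0$ and $d=q\le0$ on $I$. In both cases, with $d_-=(-d)_+$,
$$
\int_I|d|\le\Big|\int_Ie\Big|+2\int_Id_-. \tag{8}
$$
Choose $t_*\in[t_0,t_1]$ so that $d$ is nondecreasing before $t_*$ and nonincreasing after it. If $t_1=1/2$, then $d\ge0$ after $t_*$, because $d(1/2)=0$.

*Part (i).* On any interval $I'\subset(0,1/2)$ with right endpoint $t$, the average of $\omega^{\pm1}$ is at most $4\omega(t)^{\pm1}$. Thus
$$
\int_{I'}\omega\int_{I'}\omega^{-1}\le16|I'|^2. \tag{9}
$$
By Muckenhoupt (1972), condition (9) makes the uncentered Hardy–Littlewood maximal operator $\mathsf M$ bounded on $L^2(\omega)$, with an absolute bound.

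For $t_0<t<t_*$, monotonicity and (7) give $d(t)\ge-2(t-t_0)^{-1}\int_{t_0}^t|e|$. After $t_*$, either the mirror argument applies or $d\ge0$. Hence $d_-\le2\mathsf M(e\mathbf 1_I)$ almost everywhere on $I$, and
$$
\int_I\omega d_-^2\le C\int_I\omega e^2 .
$$
For $t\in I$, concavity gives $d(t)\le2d(t+s)-d(t+2s)$. Average over $0<|s|<|I|/4$, with $s$ directed toward the farther endpoint. This yields $\sup_Id\le10|I|^{-1}\int_I|d|$. By (8), Cauchy–Schwarz and (9),
$$
\int_I\omega d_+^2\le C\int_I\omega(|e|+2d_-)^2\le C\int_I\omega e^2 .
$$
Summing over the components and $Z$ proves (i).

*Part (ii).* Put $N_0=N(f-q)$. The part of $(t_0,t_*)$ where $d<0$ is an interval $(t_0,t)$, possibly empty. On it, both $d_-(u)$ and $t-u$ are nonincreasing. Chebyshev's integral inequality and (7) give
$$
\frac{t-t_0}2\int_{t_0}^td_-\le\int_{t_0}^t(t-u)d_-(u)\,du\le-\int_{t_0}^t\!\int_{t_0}^se(u)\,du\,ds\le(t-t_0)N_0 .
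$$
The other side is treated in the same way, so $\int_Id_-\le4N_0$. By (8), $\int_I|d|\le9N_0$. Since $\int_0^td=\int_0^te$ for $t\in Z\setminus\{1/2\}$, we obtain $|\int_0^td|\le10N_0$ for all $t\le1/2$. Antisymmetry gives (ii). ∎

### A.2 Estimates for the empirical quantile

Write $X_i=q(V_i)$ with independent uniform variables $V_i$. Let $\mathbb G_n$ be their empirical distribution function and $\mathbb V_n(u)=V_{(\lceil nu\rceil)}$ their quantile function. Put $\pi_i=i/(n+1)$.

Let $L_n$ be the smallest number such that all ratios $V_{(i)}/\pi_i$ and $(1-V_{(i)})/(1-\pi_i)$ lie in $[1/L_n,L_n]$. Apply Doob's inequality to the mean-one reverse martingales $\mathbb G_n(t)/t$ and $V_{(i)}/\pi_i$, and to their reflections. This gives
$$
\mathbb P(L_n>x)\le4/x. \tag{10}
$$
Finally, define the linearization of $e_n$ and its remainder by
$$
\ell_n(u)=q'(u)\big(u-\mathbb G_n(u)\big),\qquad \varrho_n=e_n-\ell_n .
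$$

**Lemma A.1.** *(i) If $\widehat G$ is the empirical distribution of $m$ independent draws from any distribution $G$, then*
$$
\mathbb E\,N(\widehat G^{-1}-G^{-1})\le C\Big(\frac1m\int x^2\,dG\Big)^{1/2}
$$
*with an absolute constant $C$.*

*(ii) Uniformly over $3/4$-weights $\omega$ and $\delta\in[1/n,1/2]$,*
$$
\int_{\bar u\le\delta}\omega e_n^2=O_P\Big(\int_0^\delta\frac{\omega(u)a(u)^2}{1+nu}\,du\Big).
$$

*(iii) For fixed $\delta>0$, we have $n\int_{\bar u>\delta}\varrho_n^2=o_P(1)$. If $F$ is regular of index $\gamma$ and $\delta=\delta_n\ge1/n$, this quantity is $O_P(\delta^{-2\gamma}(n\delta)^{-2/5})$.*

**Proof.** (i) For $0<t<1$,
$$
\int_t^1G^{-1}=\min_{y\in\mathbb R}\Big\{(1-t)y+\int(x-y)_+\,dG(x)\Big\}.
$$
Hence $N(\widehat G^{-1}-G^{-1})\le2\sup_y|\int(x-y)_+\,d(\widehat G-G)|$. Up to additive constants, the integrands are $(x-y)_+$ for $y\ge0$ and $x\vee y$ for $y<0$. Each family is totally ordered, hence VC-subgraph, and has envelope $|x|$. The claim follows from the maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

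(ii) Fix $\kappa\in(0,1)$ and let $E=\{2L_n\le1/\kappa\}$. By (10), it suffices to bound the expectation on $E$, with a constant $C_\kappa$. On $E$, every $t$ between $u$ and $\mathbb V_n(u)$ has $\bar t\ge\kappa\bar u$. For $\bar u\ge1/n$, the beta moments give $\mathbb E(\mathbb V_n(u)-u)^{2k}\le C(\bar u/n)^k$ for $k=1,2$. Therefore
$$
\mathbb E[\mathbf 1_Ee_n(u)^2]\le C_\kappa\,\frac{a(\kappa\bar u)^2}{n\bar u},\qquad \bar u\ge1/n. \tag{11}
$$
Integrating against $\omega$ and substituting $s=\kappa\bar u$ handles the range $1/n\le\bar u\le\delta$.

For $u<1/n$, write $e_n(u)=e_n(1/n)+q(1/n)-q(u)$. By (11) and (1), the first term contributes at most
$$
C_\kappa\, n^{-1}\omega(1/n)a(\kappa/n)^2\le C_\kappa\int_0^{1/n}\omega a^2 .
$$
The rest equals $\int_1^\infty a(\lambda u)\mathbf 1_{\{\lambda u\le1/n\}}\,d\lambda/\lambda$. By Minkowski's inequality, its weighted norm is at most $\int_1^\infty\lambda^{-9/8}d\lambda\,(\int_0^{1/n}\omega a^2)^{1/2}$. The range $u>1-1/n$ is symmetric.

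(iii) Decompose
$$
\varrho_n=\big[q(\mathbb V_n)-q(u)-q'(u)(\mathbb V_n-u)\big]+q'(u)\big[\mathbb V_n+\mathbb G_n-2u\big]. \tag{12}
$$
The weighted approximations of Csörgő, Csörgő, Horváth and Mason (1986, Section 2), with exponent $1/5$, imply
$$
\sup_{\bar u\ge1/n}\frac{n\,|\mathbb V_n(u)+\mathbb G_n(u)-2u|}{(n\bar u)^{3/10}}=O_P(1).
$$
This gives both claims for the second term of (12).

Consider the first term. For fixed $\delta$, with probability tending to one it is bounded by
$$
\sup_t|\mathbb V_n(t)-t|\,\sup_{|t-u|\le n^{-1/4}}|q'(t)-q'(u)| .
$$
The first factor is $O_P(n^{-1/2})$. The second tends to zero almost everywhere and boundedly on $\{\bar u>\delta\}$, which proves the first claim. In the regular case, the first term is at most $C_\kappa\bar u^{-2-\gamma}(\mathbb V_n-u)^2$ on $E$. The fourth-moment bound above makes its contribution $O_P(\delta^{-2\gamma}(n\delta)^{-1})$. ∎

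### A.3 Proof of Proposition 3.1

By Cauchy–Schwarz, $r_n\le n^{-1/2}(\int_0^\delta a^4)^{1/2}+J(\delta)/n$ for every $\delta\in(0,1/2)$. Thus $r_n=o(n^{-1/2})$ by (2). Since $q\in\mathcal C_j$, Lemma A.1(ii) gives $D_{j,n}\le\|e_n\|^2=o_P(n^{-1/2})$. Consequently,
$$
b_{j,n}^2=\frac1n\sum_iX_i^2-D_{j,n}=\frac1n\sum_iX_i^2+o_P(n^{-1/2}). \tag{13}
$$
Together with Lemma A.1(i), this yields
$$
b_{j,n}=1+O_P(n^{-1/2}),\qquad N(e_n)=O_P(n^{-1/2}). \tag{14}
$$
The claims about the thresholds follow, because $D_{\mathrm{gen},n}$ is the squared sample mean.

The proof of (4) uses only (14). By Lemma 3.1(ii), both $\theta_{j,n}-\theta$ and $N(R)$ are $O_P(n^{-1/2})$. Since $v$ is bounded and monotone, integration by parts gives $h:=|\langle R,v\rangle|\le CN(R)$. We work on the event where $1/2\le b_{j,n}\le2$ and $\bar\theta-\theta_{j,n}\ge(\bar\theta-\theta)/2$, whose probability tends to one.

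By (3), every $y$ feasible at budget $\tau_{j,n}+\eta$ has $\|y-y_0\|^2\le2\eta$. This gives the upper bound.

For the lower bound, set
$$
t=\Big(\frac{\sqrt\eta\wedge1}2-h\Big)_+,\qquad y=\frac{y_0+tv}{\|y_0+tv\|}\in\mathcal C_j .
$$
Centered nondecreasing functions have nonnegative inner product, so $1\le\|y_0+tv\|\le1+t$. Projection onto the unit ball is nonexpansive, so $\|y-y_0\|\le t$. By (3),
$$
\|q_n-y\|^2-\tau_{j,n}\le2t^2+2th\le\eta .
$$
Thus $y$ is feasible, and
$$
\langle w,y\rangle\ge\frac{\theta_{j,n}+t\bar\theta}{1+t}\ge\theta_{j,n}+\frac{\bar\theta-\theta}4\,t .
$$
This proves (4). ∎

### A.4 Proof of Proposition 3.2

The first assertion follows from $q\in\mathcal C_{us}\subset\mathcal C_s$ and Lemma A.1(ii). For the second, put $A_i=V_{(i)}$ and $A_i'=1-V_{(n+1-i)}$. Then
$$
nD_{s,n}=n\|q_n^{\mathrm s}\|^2=\frac14\sum_{i=1}^n\big(q(A_i)-q(A_i')\big)^2 .
$$
Consider the indices $\lfloor n\delta_n/2\rfloor\le i\le n/8$. The pair $(A_i,A_i')$ is distributed as the sums of the first $i$ and the last $i$ of $n+1$ independent exponential variables, divided by their total. Uniformly over these indices, it follows that
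$$
\mathbb P(A_i\vee A_i'\le2i/n)\to1,\qquad \frac{n(A_i-A_i')}{\sqrt{2i}}\Rightarrow\mathcal N(0,1).
$$
On the first event, $|q(A_i)-q(A_i')|\ge q'(2i/n)|A_i-A_i'|$.

Fix $\eta\in(0,1/2)$ and put $g_i=i\,q'(2i/n)^2/n^2$. Call $i$ bad if $(q(A_i)-q(A_i'))^2<\eta^2g_i$. For large $n$, each index is bad with probability at most $\eta$. By Markov's inequality, with probability at least $1-2\eta$ the bad indices carry at most half of $\sum g_i$. Monotonicity of $q'$ gives $\int_{2i/n}^{2(i+1)/n}uq'(u)^2du\le8g_i$. Hence, with probability at least $1-2\eta$,
$$
nD_{s,n}\ge\frac{\eta^2}8\sum_ig_i\ge\frac{\eta^2}{64}\big(J(\delta_n)-J(1/4)\big).
$$
The right side eventually exceeds $M_n$. Letting $\eta\downarrow0$ completes the proof. ∎

### A.5 Proof of Proposition 3.3

The function $\Phi(f)=\|f-P_jf\|^2$ is convex on $L^2(0,1)$, with gradient $2(f-P_jf)$, and
$$
0\le\Phi(f+h)-\Phi(f)-2\langle f-P_jf,h\rangle\le\|h\|^2. \tag{15}
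$$
By Lemma 3.1(i), $\|R\|_\omega\le C\|e_n\|_\omega$ for every $3/4$-weight $\omega$.

**Part (i).** We show that every $1/8$-weight with $\omega\ge a^2$ on $(0,1/2]$ satisfies
$$
\mathrm{Var}(nD_{j,n})\le C\int_{1/(2n+2)}^{1/2}\omega(u)^2\,\frac{du}u. \tag{16}
$$
Let $I_i=((i-1)/n,i/n]$, $\omega_i=\omega(\pi_i)$ and $k_i=i\wedge(n+1-i)$. The weight condition gives $\int_{I_i}\omega^{\pm1}\le C\omega_i^{\pm1}/n$. It also gives
$$
a(\bar t)^2\le L_n^{1/8}\omega_i\qquad\text{for $t$ between $\pi_i$ and }V_{(i)}. \tag{17}
$$

For a uniform variable $V$ and a locally Lipschitz function $h$, Hardy's inequality yields
$$
\mathrm{Var}\,h(V)\le\mathbb E\big(h(V)-h(1/2)\big)^2\le4\,\mathbb E[\bar V^2h'(V)^2].
$$
The derivative of $nD_{j,n}$ with respect to $V_{(i)}$ is $2nq'(V_{(i)})\int_{I_i}R$ almost everywhere. The Efron–Stein inequality, (17), and weighted Cauchy–Schwarz on each $I_i$ therefore give
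$$
\mathrm{Var}(nD_{j,n})\le16n^2\,\mathbb E\sum_ia(\bar V_{(i)})^2\Big(\int_{I_i}R\Big)^2\le Cn\,\mathbb E\big[L_n^{1/8}\|e_n\|_\omega^2\big]. \tag{18}
$$

On $I_i$, split $e_n(u)$ into $q(V_{(i)})-q(\pi_i)$ and $q(\pi_i)-q(u)$. By (17), the square of the first part is at most $L_n^{1/8}\omega_i\zeta_i^2$, where
$$
\zeta_i=\log\frac{V_{(i)}}{1-V_{(i)}}-\log\frac{\pi_i}{1-\pi_i}\ \overset{d}{=}\ \log\frac{\Gamma_i}i-\log\frac{\Gamma'_{n+1-i}}{n+1-i}
$$
for independent gamma variables with the indicated shapes. Since $\mathbb E\log^4(\Gamma_k/k)\le C/k^2$, and $\mathbb EL_n^{1/2}\le C$ by (10), we get $\mathbb E[L_n^{1/4}\zeta_i^2]\le C/k_i$.

The second part is at most $C\sqrt{\omega_i}/k_i$ in absolute value when $k_i\ge2$. On the two end cells it is at most $C\sqrt{\omega_i}(n\bar u)^{-1/16}$, while $\omega\le C\omega_i(n\bar u)^{-1/8}$ there. Substitution in (18) gives the bound $C\sum_i\omega_i^2/k_i$, which implies (16).

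If $a$ is bounded, take $\omega$ constant in (16). If $K<\infty$, take
$$
\omega(u)=\sup_{0<t\le1/2}a(t)^2(u/t\wedge t/u)^{1/8},\qquad u\le1/2 .
$$
This is a $1/8$-weight that dominates $a^2$. By (1),
$$
\omega(u)^2\le C\int_0^{1/2}a(t)^4(u/t\wedge t/u)^{1/4}\,\frac{dt}t .
$$
Fubini's theorem gives $\int_0^{1/2}\omega^2\,du/u\le CK$, which proves (i).

**Part (ii).** Let $\delta\in(0,1/12)$. In the general case $\delta$ is fixed. In the regular case we allow $\delta=\delta_n\to0$ with $n\delta_n\to\infty$. We approximate $nD_{j,n}$ by a quadratic polynomial in independent signs and show that this polynomial is widely spread.

*Step 1: linearization.* Put $f_n=q_n-\varrho_n\mathbf 1_{\{\bar u>\delta\}}$. With the weight $\omega(u)=1\wedge(\bar u/\delta)^{3/4}$, Lemmas 3.1(i) and A.1(ii) give
$$
n\int_{\bar u>\delta}R^2\le n\|R\|_\omega^2=O_P\Big(\int_0^{1/2}\omega a^2\,\frac{du}u\Big).
$$
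For fixed $\delta$, the last integral is finite by Cauchy–Schwarz and (2). In the regular case, it is $O(\log(1/\delta))$ for $\gamma=0$ and $O(\delta^{-2\gamma})$ for $\gamma>0$. Hence (15) and Lemma A.1(iii) yield
$$
nD_{j,n}-n\Phi(f_n)=\begin{cases}o_P(1),&\delta\text{ fixed, or }\gamma=0\text{ and }\delta=n^{-1/2},\\ o_P(\delta^{-2\gamma}),&\gamma>0.\end{cases} \tag{19}
$$

*Step 2: conditioning.* Let $U_i=\bar V_i$ and $\xi_i=\operatorname{sgn}(V_i-1/2)$. The $\xi_i$ are independent fair signs, independent of the $U_i$. Let $\mathcal H$ be generated by all the $U_i$, the signs of those $i$ with $U_i\le2\delta$, and the auxiliary randomness. Since $|X_i|=-q(U_i)$, the statistic $T_n$ is $\mathcal H$-measurable. For almost every $u<1/2$,
$$
\ell_n^{\mathrm a}(u)=q'(u)\Big(u-\frac1{2n}\sum_i\mathbf 1_{\{U_i\le u\}}\Big),\qquad \ell_n^{\mathrm s}(u)=\frac{q'(u)}{2n}\sum_i\xi_i\mathbf 1_{\{U_i\le u\}}.
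$$

Put $m(t)=\#\{i:2\delta<U_i\le t\}$. Let $E_n\in\mathcal H$ be the event on which both of the following hold:

- each of $(0,2\delta]$ and $[1-2\delta,1)$ contains at least $n\delta+1$ of the $V_i$;
- $m(t)\ge nt/2$ for all $t\in[3\delta,1/2]$.

Doob's inequality gives $\mathbb E\sup_{t\ge\delta}(\mathbb G_n(t)/t-1)^2\le4/(n\delta)$, and likewise after reflection. Thus $\mathbb P(E_n)\to1$.

On $E_n$, the restriction of $f_n$ to $\{\bar u\le\delta\}$ is $\mathcal H$-measurable. Elsewhere $f_n=q+\ell_n$, so all of $f_n^{\mathrm a}$ is $\mathcal H$-measurable. The elements of $\mathcal C_j$ are antisymmetric, which gives $\Phi(f_n)=\|f_n^{\mathrm s}\|^2+\Phi(f_n^{\mathrm a})$. Set
$$
\Lambda(t)=\int_t^{1/2}q'(u)^2du,\qquad \mathcal I=\{i:U_i>2\delta\},\qquad W=\sum_{i\notin\mathcal I}\xi_i .
$$
Expanding $2n\int_\delta^{1/2}(\ell_n^{\mathrm s})^2$ shows that, on $E_n$, the quantity $n\Phi(f_n)$ is an $\mathcal H$-measurable variable plus
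$$
\Pi_n=\frac Wn\sum_{i\in\mathcal I}\xi_i\Lambda(U_i)+\frac1n\sum_{i<l,\ i,l\in\mathcal I}\xi_i\xi_l\Lambda(U_i\vee U_l).
$$

*Step 3: variance and influences.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the numbers $\Lambda(U_i)^2$ for $i\in\mathcal I$, and let $\Sigma$ be their sum. The conditional variance $\sigma_n^2$ of $\Pi_n$ satisfies
$$
n^2\sigma_n^2=W^2\Sigma+\sum_k(k-1)\lambda_k,\qquad \sum_k(k-1)\lambda_k=\iint_{(0,1/2)^2}\binom{m(s\wedge t)}2q'(s)^2q'(t)^2\,ds\,dt .
$$
Restrict the integral to $t\ge6\delta$ and $t/2\le s\le t$, where $q'(s)\ge q'(t)$. On $E_n$, for large $n$, this gives
$$
\sigma_n^2\ge c\int_{6\delta}^{1/2}t^3q'(t)^4dt=cK(6\delta), \tag{20}
$$
with an absolute constant $c$.

The influence of a sign is the sum of the squared coefficients of the monomials that contain it. Each influence in $\Pi_n$ is at most $(W^2\lambda_1+\Sigma)/n^2$. The ratio $\Lambda(2\delta)/\Lambda(3\delta)$ is bounded in $n$ in all our cases. Thus, uniformly on $E_n$,
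$$
\frac{\lambda_1}\Sigma\le\frac{\Lambda(2\delta)^2}{m(3\delta)\Lambda(3\delta)^2}\to0 .
$$
Any fixed number of terms then carries a vanishing share of $\Sigma$, so $\sum_k(k-1)\lambda_k/\Sigma\to\infty$. It follows that the largest influence is $o(\sigma_n^2)$, uniformly on $E_n$.

*Step 4: anti-concentration.* Let $\Pi$ be a multilinear polynomial of degree at most two in independent fair signs, with variance $\sigma^2>0$ and all influences at most $\iota\sigma^2$. The invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Theorem 2.1) and the Gaussian bound of Carbery and Wright (2001, Theorem 8) give
$$
\sup_x\mathbb P(|\Pi-x|\le M)\le C\big(\sqrt{M/\sigma}+\iota^{1/16}\big),
$$
with an absolute constant $C$. We apply this conditionally on $\mathcal H$.

If $M_n\le M$ and $\delta$ is fixed, (19) and (20) give
$$
\limsup_n\mathbb P(|nD_{j,n}-T_n|\le M_n)\le C\sqrt{M+1}\,K(6\delta)^{-1/4}.
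$$
Since $K=\infty$, letting $\delta\downarrow0$ proves (5).

If $F$ is regular with $\gamma=0$, take $\delta=n^{-1/2}$. Then $\sigma_n\ge c\sqrt{\log n}$ on $E_n$, and (5) follows for $M_n=o(\sqrt{\log n})$. If $\gamma>0$ and $M_n=o(n^{2\gamma})$, choose $\delta_n\to0$ with $n\delta_n\to\infty$ so slowly that $M_n=o(\delta_n^{-2\gamma})$. Then $\sigma_n\ge c\delta_n^{-2\gamma}$ on $E_n$, and (19) again gives (5). ∎

## Appendix B. Proofs of the results in Sections 4 and 5

We first record two consequences of (4). Suppose that $\mathbb EX_1^4<\infty$ and $n^{-1/2}\le\rho_n\to0$.

**(a)** If $\tau_{j,n}=t_n+O_P(\rho_n^2)$ for statistics $t_n\ge0$, then $\epsilon_n=t_n+M\rho_n^2$ is valid for class $j$ when $M$ is large enough, and $\Delta_{j,n}=O_P(\rho_n)$. Indeed, the slack is $O_P(\rho_n^2)$. For large $M$, it exceeds both $M\rho_n^2/2$ and $(Y_n/c)^2$ with limiting probability as close to one as we wish. If $t_n=0$, then also $\Delta_{\mathrm{gen},n}=O_P(\rho_n)$.

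**(b)** If $\Delta_{j,n}=O_P(\rho_n)$, then $(\epsilon_n-\tau_{j,n})_+=O_P(\rho_n^2)$, by the lower bound in (4). If $\sqrt n\rho_n\to\infty$, the same implication holds with $o_P$ in both places.

### B.1 Proof of Theorem 4.1

*Sufficiency.* By (2), the fourth moment is finite in all three cases. Apply (a) with $\rho_n=n^{-1/2}$. For (i), take $t_n=0$, using Propositions 3.1 and 3.2 and $r_n\le J/n$. For (ii), take $t_n=\mathbb ED_{j,n}$, using Propositions 3.1 and 3.3(i). For (iii), take $t_n=\tau_{j,n}$.

*Necessity in (iii).* Suppose $\mathbb EX_1^4=\infty$ and $\Delta_{j,n}=O_P(n^{-1/2})$. Put $Q_n=\sum_iX_i^2$. Feige (2006, Theorem 1) shows that a sum of $n$ independent nonnegative variables with mean one is less than $n+1$ with probability at least $1/13$.

Let $\varphi$ be the characteristic function of $X_1^2$. Fatou's lemma gives $(1-|\varphi(t)|^2)/t^2\to\infty$ as $t\to0$. Hence $|\varphi(s/\sqrt n)|^n\to0$ for $s\ne0$. For every $A>0$, the inequality of Esseen (1966) gives
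$$
\sup_x\mathbb P(|Q_n-x|\le A\sqrt n)\le CA\int_{|s|\le1/A}|\varphi(s/\sqrt n)|^nds\to0 .
$$
Therefore $\liminf_n\mathbb P(Q_n\le n-A\sqrt n)\ge1/13$.

By Lemmas 3.1(ii) and A.1(i), the sequence $Z_n=\sqrt n(\langle w,P_jq_n\rangle-\theta)$ is tight. Also $b_{j,n}^2\le Q_n/n$. If $Q_n\le n-A\sqrt n$ and class $j$ is feasible, then
$$
B_{j,n}(\epsilon_n)\ge\theta_{j,n}\ge\Big(\theta+\frac{Z_n}{\sqrt n}\Big)\Big(1+\frac A{2\sqrt n}\Big).
$$
Consequently,
$$
\limsup_n\mathbb P(\text{class $j$ is feasible})\le\frac{12}{13}+\limsup_n\mathbb P\big(\sqrt n\Delta_{j,n}+2|Z_n|\ge A\theta/2\big).
$$
The last term vanishes as $A\to\infty$. Since $12/13<0.95$, the rule is not valid.

*Necessity in (i) and (ii).* Since $\Delta_{j,n}\le\Delta_{\mathrm{gen},n}$, part (iii) lets us assume $\mathbb EX_1^4<\infty$.

If $\Delta_{\mathrm{gen},n}=O_P(n^{-1/2})$, then (b) and $\tau_{\mathrm{gen},n}=O_P(1/n)$ give $\epsilon_n=O_P(1/n)$. When $J=\infty$, Proposition 3.2 gives $n\tau_{j,n}\ge nD_{s,n}\to\infty$ in probability. Class $j$ is then infeasible with probability tending to one.

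If $\epsilon_n$ is sign-blind and $\Delta_{j,n}=O_P(n^{-1/2})$, then (b) and Proposition 3.1 give
$$
|nD_{j,n}-n\epsilon_n|\,\mathbf 1_{\{\epsilon_n\ge\tau_{j,n}\}}=O_P(1).
$$
When $K=\infty$, (5) forces $\mathbb P(\epsilon_n\ge\tau_{j,n})\to0$. ∎

### B.2 Proof of Theorem 4.2

Consider one resample, with quantile $q_n^*$ and mean $\bar X_n^*$. Given the sample, its first two moments have variances at most $n^{-2}\sum X_i^2$ and $n^{-2}\sum X_i^4$. Hence $\bar X_n^*=O_P(n^{-1/2})$, and the standard deviation of the resample is $1+O_P(n^{-1/2})$. Its general-class threshold is therefore $O_P(1/n)$.

Lemma A.1(i), applied conditionally to $F_n$ and then to $F$, gives $N(q_n^*-q)=O_P(n^{-1/2})$. Thus (14), and with it (4), holds for the resample with $j=\mathrm{gen}$.

Given the resampled indices, the omitted observations are independent draws from $F$. With probability tending to one there are at least $n/4$ of them. Their empirical ES is therefore $\theta+O_P(n^{-1/2})$. The lower bound in (4) now gives $\epsilon_1^{\mathrm{req}}=O_P(1/n)$. If $\widehat\epsilon_n>M/n$, then at least 5% of the required budgets exceed $M/n$. By Markov's inequality,
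$$
\mathbb P(\widehat\epsilon_n>M/n)\le20\,\mathbb P(\epsilon_1^{\mathrm{req}}>M/n).
$$
Hence $\widehat\epsilon_n=O_P(1/n)$. If $J=\infty$, infeasibility follows from Proposition 3.2.

Now suppose $J<\infty$. Feasibility requires $\epsilon_1^{\mathrm{req}}\ge(\bar X_n^*)^2$. By the bootstrap central limit theorem (Bickel and Freedman, 1981), the conditional law of $\sqrt n\bar X_n^*$, after centering, converges almost surely to $\mathcal N(0,1)$. An interval of length one has normal probability below $0.39$. Thus, almost surely, the conditional probability of $\epsilon_1^{\mathrm{req}}<1/(4n)$ is eventually at most $1/2$. By Markov's inequality, the conditional probability of $\widehat\epsilon_n<1/(4n)$ is then at most $10/19$.

Let $\mathbb B$ be a Brownian bridge. Donsker's theorem and Lemma A.1(iii) give $\sqrt ne_n\Rightarrow q'\mathbb B$ in $L^2$ on each set $\{\bar u>\delta\}$. Since $J<\infty$, Lemma A.1(ii) extends the convergence to $L^2(0,1)$. A centered Gaussian law on this space charges every ball around the origin. On the event $\|e_n\|^2<1/(4n)\le\widehat\epsilon_n<\infty$, the quantile $q$ itself is feasible, so the bound covers $\theta$. The lower limit of the coverage is therefore at least
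$$
\tfrac9{19}\,\mathbb P(\|q'\mathbb B\|<1/2)>0 .
$$
This proves the equivalence. ∎

### B.3 Proof of Proposition 4.1

For $j=s$, the residual $R$ is orthogonal to $\mathcal C_s$. By (3), the feasible set at slack $\eta$ is the intersection of $\mathcal C_s$ with the cap $\|y-y_0\|^2\le\eta/b_{s,n}$ of the unit sphere. On this set the objective is $\langle w^{\mathrm a},y\rangle$, where $w^{\mathrm a}\in\mathcal C_s$ and $\|w^{\mathrm a}\|^2=1/(2(1-\alpha))>\theta^2$. The maximizer over the cap lies on the arc from $y_0$ to $w^{\mathrm a}/\|w^{\mathrm a}\|$, and hence in $\mathcal C_s$. For $\eta=O_P(1/n)$, it follows that
$$
B_{s,n}(\tau_{s,n}+\eta)=\theta_{s,n}+\sqrt{\eta(\|w^{\mathrm a}\|^2-\theta_{s,n}^2)}+o_P(n^{-1/2}). \tag{21}
$$

We also have
$$
\mathrm{ES}_\alpha(F_n)=q(\alpha)+\frac1{n(1-\alpha)}\sum_i(X_i-q(\alpha))_++o_P(n^{-1/2}).
$$
Indeed, the remainder is at most $|q_n(\alpha)-q(\alpha)|\sup_x|F_n(x)-F(x)|/(1-\alpha)$ in absolute value, and $q$ is continuous. Average this expansion with the one for the sample $-X_1,\dots,-X_n$, noting that $q(\alpha)\ge0$. Dividing by $b_{s,n}$ and using (13) gives
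$$
\sqrt n(\theta_{s,n}-\theta)\Rightarrow\mathcal N(0,\varsigma^2),\qquad \varsigma^2=\mathrm{Var}\,\psi(X_1;q(\alpha),\theta).
$$
Here $\varsigma>0$, because $F$ has an absolutely continuous part and the level sets of $\psi(\cdot\,;q(\alpha),\theta)$ are finite.

The function $\psi$ is Lipschitz in $(t,\vartheta)$ with constant $C(1+x^2)$, so $\widehat\varsigma_n\to\varsigma$ in probability. By (21), the bound at the budget (6) is $\theta_{s,n}+z\varsigma/\sqrt n+o_P(n^{-1/2})$. Both claims follow. ∎

### B.4 Proof of Corollary 5.1

All three distributions are unbounded, so they satisfy Assumption 2.1. Their tails behave as follows.

- For the normal distribution, $a(u)^2\sim1/(2\log(1/u))$ as $u\downarrow0$. Hence $K<\infty$ and $nr_n\asymp J(n^{-1/2})\asymp\log\log n$.
- For the Laplace distribution, $q'(u)=1/(\sqrt2\,\bar u)$. It is regular of index 0, and $nr_n\asymp J(n^{-1/2})\asymp\log n$.
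- For the Student density $f$, we have $f(x)\asymp(1+|x|)^{-\nu-1}$ and $|f'(x)|\le C(1+|x|)^{-\nu-2}$. Since $q'=1/f(q)$ and $q''=-f'(q)/f(q)^3$, it is regular of index $1/\nu$. Also $nr_n\asymp n^{2/\nu}$, and $J(\delta)\asymp\delta^{-2/\nu}$ as $\delta\downarrow0$.

The entries $n^{-1/2}$ follow from Theorem 4.1. Applying (a) with $t_n=0$ and $\rho_n^2\asymp r_n$ gives the first column and the Student entry of the second. Applying (a) with $t_n=\mathbb ED_{j,n}$, and using Proposition 3.3(i), gives the Laplace entry of the second column.

For the lower bounds in the first column, suppose $\Delta_{\mathrm{gen},n}=o_P(\sqrt{r_n})$. By (b), $\epsilon_n=o_P(r_n)$, so there are constants $M_n=o(nr_n)$ with $\mathbb P(n\epsilon_n\le M_n)\to1$. In the normal and Laplace cases, take $\delta_n=n^{-1/2}$. In the Student case, let $n\delta_n\to\infty$ so slowly that $\delta_n\to0$ and $M_n=o(J(\delta_n))$. Proposition 3.2 then shows that class $j$ is infeasible with probability tending to one.

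For the Laplace and Student entries of the second column, let $\epsilon_n$ be sign-blind with $\Delta_{j,n}=o_P(\rho_n)$. By (b) and Proposition 3.1, there are constants $M_n=o(n\rho_n^2)$ such that
$$
\mathbb P(\epsilon_n\ge\tau_{j,n})\le\mathbb P(|nD_{j,n}-n\epsilon_n|\le M_n)+o(1).
$$
Here $n\rho_n^2$ equals $\sqrt{\log n}$ in the Laplace case and $n^{2/\nu}$ in the Student case. The right side tends to zero by Proposition 3.3(ii). ∎
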